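# Functional calibration: the classes of operators that admit a consistent estimator

Claude

*Autonomous unpublished manuscript*

## Summary

Calibration in the fixed design functional linear model consists in recovering an unknown input from replicated responses, when the operator is itself known only through noisy input-output pairs. We determine the classes of injective operators over which this can be done consistently for every input. They are the countable unions of "norming" families. The criterion is proved for square integrable errors of unknown law and, with a different mode of convergence, for Gaussian white noise. With square integrable errors, either symmetry or positivity of a Hilbert–Schmidt operator suffices, while continuity of its kernel does not. With white noise, symmetry and positivity together do not suffice. When the criterion fails for a Borel class of kernels, a generic linear functional of the input has no consistent estimator. We also give a data-driven ridge parameter for compact positive operators and square integrable errors.

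*Some key words:* Baire category; Calibration; Consistent estimation; Functional regression; Norming families; Unknown operator.

## 1. Introduction

### 1.1 Inverting an estimated operator: some background

Cuevas, Febrero and Fraiman (2001), henceforth CFF, study the model $Y=Tx+e$, where input and response are curves and the design is fixed. They estimate every Hilbert–Schmidt operator $T$ consistently in norm. They then estimate an unknown input $x_0$ by applying $(\hat T_n+\lambda I)^{-1}$ to the mean of its replicated responses.

Their calibration theorem asks that $T$ be symmetric and positive, and that $\|\hat T_n-T\|/\lambda^2\to0$. As they note, the bias of $\hat T_n$ may decay arbitrarily slowly, so the admissible $\lambda$ depend on the unknown $T$. This suggests a question. We can estimate $T$, and we could estimate $x_0$ if $T$ were known. *What exactly must be known about $T$ for a single procedure to estimate every $x_0$ consistently?*

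The statistical literature on unknown operators derives rates under assumptions linking $T$ to a known basis or smoothness scale; see Efromovich and Koltchinskii (2001) and Hoffmann and Reiss (2008). For exact input-output pairs, Seidman (1980) shows that projected least squares can diverge, and Aspri, Korolev and Scherzer (2020) give sufficient conditions for convergence. Boullé et al. (2024) approximate $T$ using prior information on the range of $T^*$. On the negative side, Halikias, Hochstenbach and Townsend (2026) prove lower bounds for finite matrices accessed without the transpose. Ben-Artzi et al. (2015) show that infinite linear systems, given by their entries, cannot in general be solved by a single limit. None of these works characterizes the classes of operators that allow consistency.

Two older ideas will be used. One is the topological approach to consistency of Le Cam and Schwartz (1960) and Dembo and Peres (1994), continued by Boeken et al. (2026). The other is the regularizability theory of Vinokurov, Petunin and Plichko. There, the inverse of one *known* injective operator on a separable Banach space is regularizable precisely when the range of its adjoint is a norming subspace; see Vinokurov (1971) and Vinokurov, Gladun and Plichko (1985). That condition always holds in Hilbert space. We will see that an analogue of it becomes decisive once the operator is unknown.

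### 1.2 The contribution of this paper

Section 3 gives a necessary and sufficient condition which involves the class of operators alone. If it holds, one simple design yields complete convergence. If it fails, no design can even distinguish small inputs from very large ones.

Section 4 applies the criterion to injective operators with square integrable kernels. The table shows whether a consistent estimator exists.

| Prior information | Errors in $L^2$ | White noise |
|---|---|---|
| Hölder kernel, unknown exponent | yes | yes |
| $L^2$ norm of the kernel known exactly | yes | yes |
| $T$ symmetric, or positive, or both | yes | no |
| Continuous kernel | no | no |
| $L^2$ norm of the kernel in a given nondegenerate interval | no | no |

Section 5 returns to the estimator of CFF and makes the choice of $\lambda$ observable. It also shows that, for errors in $L^2$, symmetry permits a linear calibration rule computed before the new responses are seen, whereas positivity alone does not.

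## 2. The problem. Definitions and assumptions

### 2.1 The model

Let $H=L^2[0,1]$ be real. Let $v_1,v_2,\ldots$ be its cosine basis, $\Pi_m$ the projection on the span of $v_1,\ldots,v_m$, and $q_1,q_2,\ldots$ a dense sequence of distinct points. We write $(w\otimes v)x=\langle x,v\rangle w$.

Denote by $\mathcal I$ the class of injective operators $(Tx)(t)=\int x(s)\beta(s,t)\,ds$ with $\|T\|_2^2:=\iint\beta^2<\infty$. An operator is *accretive* if $\langle Tx,x\rangle\ge0$ for all $x$. This is the positivity referred to above; it does not include symmetry.

Let $\mathcal T$ be any class of injective bounded operators on $H$. A *design* specifies, for each $n$, fixed inputs $x_{1n},\ldots,x_{nn}\in H$ and a number $N=N_n$ of replications. The two stages of data are
$$Y_{in}=Tx_{in}+e_{in}\quad(i\le n),\qquad Y_{in}=Tx_0+e_{in}\quad(n<i\le n+N),$$
where $T\in\mathcal T$ and $x_0\in H$ are unknown. For each $n$ the errors are independent, and one of the following is assumed.

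**(E)** The errors are centred random elements of $H$. Their laws are unknown and need not be equal. For some unknown $a,b$ not depending on $i,n$, we have $E\|e_{in}\|^p\le p!\,b^2a^{p-2}/2$ for all integers $p\ge2$.

**(W)** The errors are white noises. That is, all coordinates of each response in the basis $(v_l)$ are observed, with independent $N(0,\sigma^2)$ errors and known $\sigma>0$.

We call $\mathcal T$ *calibrable* if, for some design, there are estimators $\hat x_n$ with $\|\hat x_n-x_0\|\to0$ in probability for every $T\in\mathcal T$ and $x_0\in H$. Under (E), consistency of estimators and tests is always required for every admissible array of errors.

### 2.2 The standard design

Put $m=\lfloor n^{1/3}\rfloor$. The *standard design* applies each of $v_1,\ldots,v_m$ and $x_0$ exactly $m^2$ times and discards any remaining observations. Denote the mean responses by $\bar Y_1,\ldots,\bar Y_m$ and $\bar Y_0$, and the mean errors by $\bar e_i$.

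Under (E), let $\Omega_n$ be the event that $\|\bar e_i\|\le m^{-3/4}$ for $0\le i\le m$. Under (W), impose this bound instead on the absolute values of the first $m$ coordinates of each $\bar e_i$. Under (E), the inequality of Yurinskii (1976) gives
$$P\{\|\bar e_i\|>t\}\le2\exp\{-m^2t^2/(2b^2+3.24at)\}.$$
Under (W) we use the Gaussian tail bound. In both cases $P(\Omega_n^c)\le2m(m+1)e^{-c\sqrt m}$ for some $c>0$, so
$$\sum_nP(\Omega_n^c)<\infty.\tag{1}$$

### 2.3 Norming families

Write $y_j\rightsquigarrow y$ for norm convergence under (E), and for weak convergence under (W). Write $T_j\rightsquigarrow T$ if $T_jv\rightsquigarrow Tv$ for all $v\in H$.

For $\mathcal S\subset\mathcal T$, let $K(\mathcal S)$ be the set of $u\in H$ for which there are $T\in\mathcal T$, $T_j\in\mathcal S$ and $\|u_j\|\le1$ with
$$T_j\rightsquigarrow T,\qquad T_ju_j\rightsquigarrow Tu.\tag{2}$$
Thus $K(\mathcal S)$ consists of the inputs that can be imitated by inputs in the unit ball, using operators in $\mathcal S$. We say that $\mathcal S$ is *norming* (in $\mathcal T$) if $K(\mathcal S)$ is bounded. The class $\mathcal T$ is *$\sigma$-norming* if it is a countable union of norming families.

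## 3. A criterion for consistent calibration

### 3.1 The main result

**Theorem 1.-** *Assume (E) or (W). For any class $\mathcal T$ of injective bounded operators, the following are equivalent.*

*(a) $\mathcal T$ is $\sigma$-norming.*

*(b) Under the standard design there are estimators which converge completely, that is, $\sum_nP\{\|\hat x_n-x_0\|>\eta\}<\infty$ for all $\eta>0$, $T\in\mathcal T$ and $x_0\in H$.*

*(c) $\mathcal T$ is calibrable.*

*(d) For some design and some $M>1$ there are observable events $A_n$ such that, for every $T\in\mathcal T$, $P(A_n)\to1$ if $\|x_0\|\le1$, and $P(A_n)\to0$ if $M\le\|x_0\|\le M+2$.*

We need two lemmas.

**Lemma 1.-** *Admissible error laws can be assigned to the pairs $(T,x)$ so that the law $P^n_{T,x}$ of the $n$th data set has the following property. If $T_j\rightsquigarrow T$ and $T_jx_j\rightsquigarrow Tx$, then $P^n_{T_j,x_j}(A)\to P^n_{T,x}(A)$ for every $n$ and every event $A$. Under (E), the law of each response depends only on its mean, and does so continuously in total variation.*

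*Proof:* Under (E) we use the random telescoping device of Rhee and Glynn (2015). Given $y\in H$, let $J,Z_0,Z_1,\ldots$ be independent, with $P(J=k)=2^{-k}$ for $k\ge1$ and
$$P(Z_k=q_l)\ \propto\ 2^{-l}\,(2^{-k}-\|q_l-y\|)_+.$$
Put $Y=Z_0+2^J(Z_J-Z_{J-1})$. Since $\|Z_k-y\|\le2^{-k}$, we have $\|Y-y\|\le4$ and
$$EY=EZ_0+\sum_{k\ge1}(EZ_k-EZ_{k-1})=y.$$
The vector $(J,Z_0,Z_{J-1},Z_J)$ ranges over a fixed countable set, and its point probabilities are continuous in $y$. By Scheffé's lemma, the law of $Y$ is continuous in total variation. Give this law to each response with mean $y$, and take products.

Under (W), let $h\in H^{n+N}$ be the vector of mean responses, and $L_h$ the density of the data with respect to pure noise. Then $E_0L_hL_{h'}=\exp(\langle h,h'\rangle/\sigma^2)$. If $h_j\to h$ weakly, the functions $L_{h_j}-L_h$ are bounded in $L^2$, and their inner products with each $L_{h'}$ tend to zero. They lie in the span of the $L_{h'}$, so they tend weakly to zero. Integrating over $A$ finishes the proof. ∎

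**Lemma 2.-** *Let $\nu$ be a continuous seminorm on $H$ and let $M>1$. Suppose that the sets $\Theta_1,\Theta_2,\ldots\subset\mathcal T\times H$ satisfy:*

*(i) If $(T_j,x_j)\in\Theta_k$, $T_j\rightsquigarrow T\in\mathcal T$ and $T_jx_j\rightsquigarrow Tx$, then $(T,x)\in\Theta_k$.*

*(ii) $\bigcup_k\Theta_k$ contains every pair with $\nu(x)\le1$ and no pair with $M\le\nu(x)\le M+2$.*

*Then $\mathcal T$ is a countable union of families $\mathcal S$ such that $\nu$ is bounded on $K(\mathcal S)$.*

*Proof:* For fixed $T$, the sets $\{x:(T,x)\in\Theta_k\}$ are norm closed and cover the open set $\{\nu<1\}$. By Baire's theorem, one of them contains a closed ball with rational radius $r>0$ and centre $q_l$, where $\nu(q_l)<1$. Hence $\mathcal T$ is covered by the countably many families
$$\mathcal S=\{T\in\mathcal T:(T,x)\in\Theta_k\text{ whenever }\|x-q_l\|\le r\},\qquad\nu(q_l)<1.$$
Take $u\in K(\mathcal S)$, with $T,T_j,u_j$ as in (2), and suppose $\nu(u)>(M+1)/r$. Put $t=(M+1)/\nu(u)<r$. Then $(T_j,q_l+tu_j)\in\Theta_k$, and (i) gives $(T,q_l+tu)\in\Theta_k$. But $M\le\nu(q_l+tu)\le M+2$, which contradicts (ii). ∎

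*Proof of Theorem 1:* Clearly (b) implies (c). Also, (c) implies (d) with $M=2$ and $A_n=\{\|\hat x_n\|\le3/2\}$. If (d) holds, put
$$\Theta_k=\{(T,x):P^n_{T,x}(A_n)\ge1/2\text{ for all }n\ge k\}.\tag{3}$$
By Lemma 1 these sets satisfy the assumptions of Lemma 2 with $\nu=\|\cdot\|$. This gives (a).

It remains to deduce (b) from (a). We select a first compatible set from a list, as is usual in the topological theory cited in Section 1.

Write $\mathcal T=\bigcup_k\mathcal S_k$, with $\|u\|\le C_k$ on $K(\mathcal S_k)$ and $C_k\ge1$. After subdividing, we may assume that each $\mathcal S_k$ is nonempty and bounded in operator norm. Under (E), let $\rho(y,y')=\min(1,\|y-y'\|)$. Under (W), let $\rho(y,y')=\sum_l2^{-l}\min(1,|y_l-y_l'|)$, where $y_l$ denotes the $l$th coordinate. Define
$$\mu(T,x)=(Tx,Tv_1,Tv_2,\ldots),\qquad d(\mu,\mu')=\sum_{i\ge0}2^{-i-1}\rho(\mu_i,\mu_i').$$
For bounded sequences $(T_j)$ and $(u_j)$, condition (2) is equivalent to $d(\mu(T_j,u_j),\mu(T,u))\to0$. The statistic $\hat\mu_n=(\bar Y_0,\ldots,\bar Y_m,0,\ldots)$ satisfies
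$$d(\hat\mu_n,\mu(T,x_0))\le\delta_n:=m^{-3/4}+2^{1-m}\quad\text{on }\Omega_n.$$

For each integer $p\ge1$, list as $D_{p1},D_{p2},\ldots$ the sets
$$\{\mu(S,x):S\in\mathcal S_k,\ \|x-q\|\le2^{-p}/C_k\},\qquad k\ge1,\ q\in\{q_1,q_2,\ldots\}.$$
Let $z_{pl}$ be the centre $q$ used in $D_{pl}$. For each $p$ these sets cover $\mu(\mathcal T\times H)$. Moreover, for $T\in\mathcal T$,
$$d(\mu(T,x),D_{pl})=0\quad\Longrightarrow\quad\|x-z_{pl}\|\le2^{-p}.\tag{4}$$
Indeed, the hypothesis provides $T_j\in\mathcal S_k$ and $\|x_j-q\|\le2^{-p}/C_k$ with $T_j\rightsquigarrow T$ and $T_j(x_j-q)\rightsquigarrow T(x-q)$. Therefore $2^pC_k(x-q)\in K(\mathcal S_k)$.

Let $\hat z_p=z_{pl}$ for the least $l$ with $d(\hat\mu_n,D_{pl})\le\delta_n$, and let $\hat z_p=0$ if there is none. Define $\hat x_n=\hat z_{\hat p}$, where $\hat p$ is the largest $p\le n$ such that $\|\hat z_{i+1}-\hat z_i\|\le2^{1-i}$ for all $i<p$.

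Fix $T$, $x_0$ and $p$. For $i\le p$, let $l_i$ be the least $l$ with $d(\mu(T,x_0),D_{il})=0$. The finitely many sets $D_{il}$ with $i\le p$ and $l<l_i$ are at positive distance from $\mu(T,x_0)$. These distances exceed $2\delta_n$ for all $n$ beyond some nonrandom $n_0\ge p$. For such $n$, on $\Omega_n$, we have $\hat z_i=z_{il_i}$ for all $i\le p$. By (4), $\|\hat z_i-x_0\|\le2^{-i}$ for these $i$. Hence $\hat p\ge p$ and
$$\|\hat x_n-x_0\|\le2^{-p}+\sum_{i\ge p}2^{1-i}=5\cdot2^{-p}.$$
Now (b) follows from (1). ∎

*Remark 1.-* CFF also assume that $E\|e_{in}\|^2$ is constant. This restriction would not change Theorem 1. In Lemma 1, add to $Y$ an independent term which equals $\pm4v_1$ with probability $t/2$ each and is zero otherwise, where $t=1-E\|Y-y\|^2/16$.

Necessity under (E) does use the fact that the error laws are unknown. We do not claim it for an arbitrary known law on $H$.

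### 3.2 Linear functionals of the input

One might hope that, when the whole curve cannot be estimated, its linear functionals still can, each by its own method. This is false for Borel classes.

**Theorem 2.-** *Assume (E) or (W). Let $\mathcal T\subset\mathcal I$ be a class whose kernels form a Borel subset of $L^2([0,1]^2)$. Suppose that $\mathcal T$ is not calibrable. Then, for all $g$ outside a meagre subset of $H$, no design admits an estimator of $\langle x_0,g\rangle$ that is consistent over $\mathcal T\times H$.*

*Proof:* We use the following theorem of Solecki (1994).

*Let $\mathcal F$ be a family of closed subsets of a Polish space. An analytic set which cannot be covered by countably many members of $\mathcal F$ contains a $G_\delta$ set which cannot be so covered.*

Let $\mathcal B_R$ be the set of operators of norm at most $R$. Give it the strong operator topology under (E) and the weak one under (W). It is a Polish space. The set $\mathcal T_R=\mathcal T\cap\mathcal B_R$ is analytic, being a continuous image of a Borel set of kernels. For $\mathcal S\subset\mathcal T_R$,
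$$K(\overline{\mathcal S}\cap\mathcal T)=K(\mathcal S).\tag{5}$$
To see this, replace each $T_j\in\overline{\mathcal S}$ in (2) by some $S_j\in\mathcal S$ with $d(\mu(S_j,u_j),\mu(T_j,u_j))<1/j$.

Call a subset of $\mathcal T$ *small* if it is a countable union of families norming in $\mathcal T$. By Theorem 1, some $\mathcal T_R$ is not small. Apply Solecki's theorem to the closed sets $F\subset\mathcal B_R$ for which $F\cap\mathcal T$ is norming. In view of (5), we obtain a $G_\delta$ set $G_0\subset\mathcal T_R$ which is not small.

The union of the small relatively open subsets of $G_0$ is small, by second countability. Removing it leaves a nonempty Polish space $G$ in which no nonempty open set is small. Let $U_1,U_2,\ldots$ be a base of nonempty open sets of $G$. Each $K(U_l)$ is unbounded. By the uniform boundedness principle, each set
$$V_l=\Big\{g:\sup_{u\in K(U_l)}|\langle u,g\rangle|<\infty\Big\}$$
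is meagre.

Suppose that $\hat\theta_n$ is consistent for $\langle x_0,g\rangle$. Use (3) with $A_n=\{|\hat\theta_n|\le3/2\}$, and apply Lemma 2 with $\nu=|\langle\cdot,g\rangle|$ and $M=2$. It follows that $G$ is a countable union of families $\mathcal S$ with $\nu$ bounded on $K(\mathcal S)$. By Baire's theorem, the closure of one of them contains some $U_l$. Then (5) gives $g\in V_l$. ∎

## 4. Some classes of kernels

### 4.1 Symmetry, positivity and smoothness

Under either error model, every $T\in\mathcal I$ can be estimated in $\|\cdot\|_2$. It suffices to keep the first $\lfloor\sqrt m\rfloor$ rows and columns of the observed matrix, since the stochastic error is then at most $m^{-1/4}$ on $\Omega_n$. The failures below therefore occur in spite of consistent estimation of $T$.

**Theorem 3.-** *(a) Under (E), the class of all $T\in\mathcal I$ which are normal (for instance symmetric), or accretive, or have a Hölder continuous kernel, is calibrable. One need not know which alternative holds, nor the Hölder exponent or constant.*

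*(b) Under (W), the class of $T\in\mathcal I$ with Hölder continuous kernel is calibrable. The class of $T\in\mathcal I$ which are both symmetric and accretive is not.*

*(c) Under (E) or (W), every calibrable subclass of $\mathcal I$ is meagre in $L^2([0,1]^2)$, and its continuous kernels form a meagre subset of $C([0,1]^2)$. Neither $\mathcal I$ nor its subclass of continuous kernels is calibrable.*

We first record three facts.

**(F1)** *If (2) holds with $\|u_j\|\le1$, and $T_j^*z\to T^*z$ in norm for all $z$, then $\|u\|\le1$.*

Indeed, $\langle u,T^*z\rangle=\lim\langle u_j,T_j^*z\rangle\le\|T^*z\|$, and $T^*$ has dense range because $T$ is injective.

**(F2)** *In the definition of $K(\mathcal S)$ it is enough that the distance from $T_j$ to $\mathcal S$, in operator norm, tend to zero.*

This follows on replacing $T_j$ by a nearby element of $\mathcal S$.

**(F3)** *The injective operators form a dense $G_\delta$ in each of these complete metric spaces: $L^2([0,1]^2)$, $C([0,1]^2)$, a sphere $\{\|T\|_2=c\}$ with $c>0$, the cone of accretive Hilbert–Schmidt operators, and its symmetric subcone.*

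The non-injective operators form the union of the sets
$$F_{kl}=\{T:Tx=0\text{ for some }x\text{ with }\|x\|\le k,\ \langle x,v_l\rangle=1\}.$$
These are closed, by weak compactness of balls. In the first two spaces, operators $S$ of finite rank are dense. If $w$ is continuous and outside the range of $S$, then $S+\eta\,w\otimes v_l\notin F_{kl}$ for $\eta\ne0$. So each $F_{kl}$ is nowhere dense there. Density in the spheres follows by rescaling. In the cones it follows by adding $\eta D$, where $\eta>0$ and $D=\sum_l2^{-l}v_l\otimes v_l$.

*Proof of Theorem 3:* For the positive assertions we exhibit countably many families such that (2), with any limit $T\in\mathcal I$, forces $\|u\|\le1$.

*Hölder kernels.* Consider the kernels bounded by $k$, with Hölder exponent $1/k$ and constant $k$. If the $T_j$ belong to this family, $(T_j^*z)$ is relatively compact by the Arzelà–Ascoli theorem. Under either error model it converges weakly to $T^*z$. It therefore converges in norm, and (F1) applies.

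*Normal operators, under (E).* Here $T_j^*z\to T^*z$ weakly and $\|T_j^*z\|=\|T_jz\|\to\|Tz\|$. Hence $T^*T-TT^*\ge0$. This operator has trace zero, so it vanishes. Thus $\|T_j^*z\|\to\|T^*z\|$, the convergence is in norm, and (F1) applies.

*Accretive operators, under (E).* We use the argument of Minty (1962). Along a subsequence, $u_j\to u'$ weakly with $\|u'\|\le1$. For each $v$,
$$0\le\langle T_jv-T_ju_j,v-u_j\rangle\longrightarrow\langle Tv-Tu,v-u'\rangle,$$
because the first factor converges in norm. Put $v=u'+tw$, divide by $t>0$ and let $t\to0$. Then $\langle Tu'-Tu,w\rangle\ge0$ for all $w$. Hence $Tu'=Tu$, and $u=u'$.

*The negative part of (b).* Let $\mathcal C$ be the symmetric accretive cone, and suppose that $\mathcal C\cap\mathcal I$ is $\sigma$-norming. By (F3) and Baire's theorem, some norming $\mathcal S$ is $\|\cdot\|_2$-dense in a nonempty relatively open set $U\subset\mathcal C$. This set contains an operator
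$$T=\Pi_kT'\Pi_k+\eta D,\qquad T'\in\mathcal C,\ \eta>0,\tag{6}$$
which is injective. Fix $\epsilon>0$ so that $U$ contains all elements of $\mathcal C$ within distance $2\epsilon\sqrt\eta+\epsilon^2$ of $T$.

For $l>k$, put $\lambda_l=\eta2^{-l}$ and $w=\lambda_l^{1/2}v_l$. Then $Tv_l=\lambda_lv_l$ and $T-w\otimes w\in\mathcal C$. Consequently
$$S_j=T-w\otimes w+(w+\epsilon v_j)\otimes(w+\epsilon v_j)\in U.\tag{7}$$
As $j\to\infty$, we have $S_jv\to Tv$ weakly for all $v$, and $S_jv_j\to\epsilon w=T(\epsilon\lambda_l^{-1/2}v_l)$ weakly. By (F2), $\epsilon\lambda_l^{-1/2}v_l\in K(\mathcal S)$ for all $l>k$. So $K(\mathcal S)$ is unbounded, a contradiction.

*Part (c).* Suppose that a $\sigma$-norming class is not meagre in one of the two spaces. Then some norming $\mathcal S$ is dense in a ball of that space, which we may take with centre $T\in\mathcal S$ and radius $2r$. Let $|\cdot|$ be the $L^2$ norm or the supremum norm on $[0,1]$, according to the case. By compactness, $|Tv_l|\to0$.

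Put $w=rTv_l/|Tv_l|$. The operators $S_j=T+w\otimes v_j$ lie in the ball, because $|v_j|\le\sqrt2$. Moreover $S_jv\to Tv$ and $S_jv_j\to w$ in norm. By (F2), $rv_l/|Tv_l|\in K(\mathcal S)$ for all $l$, again a contradiction. The last assertion follows from (F3). ∎

*Remark 2.-* The failure for $\mathcal I$ persists under Brownian errors of known variance. Let $V$ be the integration operator. A white noise observation $(Y_l)$ of $Tx$ yields $\sum_lY_lVv_l$, which is $VTx$ plus a Brownian error. Since $VT\in\mathcal I$, an estimator consistent over $\mathcal I$ for Brownian errors would make $\mathcal I$ calibrable under (W).

### 4.2 Information on the norm of the kernel

For $\Gamma\subset(0,\infty)$, let $\mathcal I_\Gamma=\{T\in\mathcal I:\|T\|_2\in\Gamma\}$.

**Theorem 4.-** *Under (E) or (W), $\mathcal I_\Gamma$ is calibrable if and only if no strictly increasing sequence in $\Gamma$ has its limit in $\Gamma$.*

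*Proof:* Assume the condition. For each $c\in\Gamma$, choose $c'\in(0,c)$ with $[c',c)\cap\Gamma=\emptyset$. These intervals are disjoint, so $\Gamma$ is countable. The families
$$\{T\in\mathcal I:\|T\|_2=c,\ \|\Pi_kT\Pi_k\|_2\ge c'\},\qquad c\in\Gamma,\ k\ge1,$$
cover $\mathcal I_\Gamma$. Let the $T_j$ belong to one of them, with $T_j\rightsquigarrow T\in\mathcal I_\Gamma$. The kernels converge weakly in $L^2$, so $c'\le\|T\|_2\le c$. Hence $\|T\|_2=c$ and $\|T_j-T\|_2\to0$. By (F1), the family is norming.

Conversely, let $c_i\uparrow c$ strictly, with $c_i,c\in\Gamma$, and suppose that $\mathcal I_\Gamma$ is $\sigma$-norming. By (F3), some norming $\mathcal S$ is dense in a set
$$U=\{S:\|S\|_2=c,\ \|S-T'\|_2<r\},\qquad T'\in\mathcal I_{\{c\}}.$$
Put $\epsilon=(c^2-c_i^2)^{1/2}$, with $i$ so large that $c-c_i+\epsilon<r$, and let $T=(c_i/c)T'\in\mathcal I_\Gamma$. Set $w=\epsilon Tv_l/\|Tv_l\|$ and $S_j=T+w\otimes v_j$. Then
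$$\|S_j\|_2^2=c^2+2\langle Tv_j,w\rangle\to c^2,$$
so $cS_j/\|S_j\|_2\in U$ for large $j$. As in Theorem 3(c), (F2) gives $\epsilon v_l/\|Tv_l\|\in K(\mathcal S)$ for all $l$. This is a contradiction. ∎

*Remark 3.-* The sets $\Gamma=\{1\}$ and $\Gamma=\{1-1/i:i\ge2\}$ give two calibrable classes whose union is not calibrable. There is therefore no largest calibrable class, and no single procedure is consistent on all calibrable classes.

## 5. Explicit estimators

The estimator in Theorem 1 serves only to prove existence. In this section we assume (E) and consider simpler ones. Under the standard design, the estimator of $T$ proposed by CFF is $\hat T_n=\sum_{i\le m}\bar Y_i\otimes v_i$. With $\alpha=m^{-1/4}$, on $\Omega_n$ we have
$$\|\hat T_n-T\Pi_m\|\le\alpha,\qquad\|\bar Y_0-Tx_0\|\le\alpha.\tag{8}$$
For compact $T$ it follows that $\|\hat T_n-T\|\to0$ uniformly on $\Omega_n$.

### 5.1 A data-driven ridge parameter

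Let $\hat x_\lambda=(\hat T_n+\lambda I)^{-1}\bar Y_0$ and
$$r_n(\lambda)=2\|(I-\Pi_m)\hat x_\lambda\|+\alpha(1+\|\hat x_\lambda\|)/\lambda,$$
with $r_n(\lambda)=\infty$ if the inverse does not exist. Let $\hat\lambda$ be the smallest $\lambda\in\{1,1/2,\ldots,1/n\}$ with $r_n(\lambda)\le\lambda$. If there is none, the estimate is $0$.

**Theorem 5.-** *Under (E) and the standard design, $\hat x_{\hat\lambda}\to x_0$ completely for every compact, injective, accretive $T$ and every $x_0\in H$.*

*Proof:* Accretivity gives $\|(T+\lambda I)^{-1}\|\le1/\lambda$. The range of $T$ is dense. Indeed, $T^*z=0$ implies $\langle(T+T^*)z,z\rangle=0$, hence $(T+T^*)z=0$, and so $Tz=0$.

Put $x_\lambda=(T+\lambda I)^{-1}Tx_0$, so that $x_0-x_\lambda=\lambda(T+\lambda I)^{-1}x_0$. The operators $\lambda(T+\lambda I)^{-1}$ are contractions, and they map $Tw$ to a vector of norm at most $2\lambda\|w\|$. Thus $x_\lambda\to x_0$ as $\lambda\to0$.

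The definition of $\hat x_\lambda$ gives the identity
$$(T+\lambda I)(\Pi_m\hat x_\lambda-x_\lambda)=(T\Pi_m-\hat T_n)\hat x_\lambda+(\bar Y_0-Tx_0)-\lambda(I-\Pi_m)\hat x_\lambda.$$
By (8), $\|\hat x_\lambda-x_\lambda\|\le r_n(\lambda)$ on $\Omega_n$, simultaneously for all $\lambda$ for which $\hat x_\lambda$ exists.

For fixed $\lambda$, the inverse exists on $\Omega_n$ for large $n$, and $\hat x_\lambda\to x_\lambda$ uniformly there. Hence $r_n(\lambda)\to0$ uniformly on $\Omega_n$. It follows that $\hat\lambda$ eventually exists on $\Omega_n$ and tends to zero uniformly. Finally,
$$\|\hat x_{\hat\lambda}-x_0\|\le\hat\lambda+\|x_{\hat\lambda}-x_0\|\quad\text{on }\Omega_n,$$
and (1) completes the proof. ∎

### 5.2 Linear calibration rules

The parameter $\hat\lambda$ depends on the new responses. In classical calibration one builds the inverse map once and applies it to all later measurements. Accordingly, a *linear rule* is an estimator $\hat R_n\bar Y_0$, where $\bar Y_0$ is the mean second-stage response and $\hat R_n$ is a bounded linear operator depending measurably on the first-stage data only.

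**Theorem 6.-** *Assume (E).*

*(a) Under the standard design, the linear rule $\hat R_n=(\hat T_n\hat T_n^*+\alpha I)^{-1}\hat T_n$ converges completely for all symmetric $T\in\mathcal I$ and all $x_0$.*

*(b) Under no design is there a linear rule which is consistent for all accretive $T\in\mathcal I$ and all $x_0$.*

*Proof:* (a) This is the usual Tikhonov argument for the dual projection method, included for comparison. We have
$$\hat R_n\bar Y_0-x_0=\hat R_n(\Pi_m\bar Y_0-\hat T_n^*x_0)-\alpha(\hat T_n\hat T_n^*+\alpha I)^{-1}x_0.$$
By symmetry and (8), $\|\hat T_n^*-\Pi_mT\|\le\alpha$ on $\Omega_n$. Since $\|\hat R_n\|\le1/(2\sqrt\alpha)$, the first term has norm at most $\sqrt\alpha$.

The second term is a contraction applied to $x_0$. For $x_0=Tw$ its norm is at most $(\|T-\hat T_n\|+\sqrt\alpha/2)\|w\|$. The range of $T$ is dense, so this term tends to zero uniformly on $\Omega_n$ for every $x_0$. Now apply (1).

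(b) Suppose that such a rule exists. Give the first-stage data the law $P_T^n$ from Lemma 1, and let the second-stage errors vanish. Put $A_n(y)=\{\|\hat R_ny\|\le3/2\}$ and
$$\Theta_k=\{(T,x):P_T^n(A_n(Tx))\ge1/2\text{ for all }n\ge k\}.$$
These sets satisfy (ii) of Lemma 2, with $\nu=\|\cdot\|$ and $M=2$. We claim that they satisfy (i) for the mixed convergence
$$T_jv\to Tv\text{ in norm for all }v,\qquad T_jx_j\to Tx\text{ weakly}.\tag{9}$$
Let $(T_j,x_j)\in\Theta_k$ and $n\ge k$. Convergence in total variation gives $P_T^n(A_n(T_jx_j))\ge1/2-o(1)$. The map $y\mapsto\|\hat R_ny\|$ is weakly lower semicontinuous, so $\limsup_jA_n(T_jx_j)\subset A_n(Tx)$. The reverse Fatou lemma proves the claim.

The proof of Lemma 2 applies unchanged to (9). Let $\mathcal C$ now be the whole accretive cone. Then $\mathcal C\cap\mathcal I$ is a countable union of families $\mathcal S$ for which $K'(\mathcal S)$ is bounded, where $K'$ is defined as $K$ but with the convergence (9). By (F3), one such $\mathcal S$ is dense in a nonempty relatively open $U\subset\mathcal C$.

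Choose $T$, $\epsilon$ and $w=\lambda_l^{1/2}v_l$ as in (6) and (7), for this cone, and put
$$S_j'=T+(2\epsilon w+\epsilon^2v_j)\otimes v_j.$$
This operator has the same quadratic form as $S_j$ in (7), so it is accretive. It lies within $2\epsilon\sqrt\eta+\epsilon^2$ of $T$, and hence in $U$. Moreover $S_j'v\to Tv$ in norm for all $v$, and $S_j'v_j\to2\epsilon w$ weakly. Since (F2) also holds for $K'$, we get $2\epsilon\lambda_l^{-1/2}v_l\in K'(\mathcal S)$ for all large $l$. This contradicts boundedness. ∎

*Remark 4.-* If $\lambda$ is deterministic, or is computed from the first-stage data alone (by leave-one-out, for instance), then $\hat x_\lambda$ is a linear rule. Thus, over the accretive class, the dependence of $\hat\lambda$ on the new responses in Theorem 5 cannot be avoided.
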